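\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[width=6.25in,height=8.5in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\sM}{\mathsf M}
\newcommand{\sN}{\mathsf N}
\newcommand{\bA}{\mathbf a}
\newcommand{\bB}{\mathbf B}
\newcommand{\bc}{\mathbf c}
\newcommand{\bC}{\mathbf C}
\newcommand{\prob}{\mathbb P}
\newcommand{\ball}{\mathbb B}
\newcommand{\eps}{\epsilon}
\setlist[enumerate]{label=\textup{(\roman*)}}

\begin{document}

\title{\bf Instrumental Regression for Functional Snippets:\\ One Estimator for Many Identifiable Families}
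\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional snippets reveal the covariance function only on a band around the diagonal, and existing guarantees for the rest of it require the analyst to choose a model. We show that many such models belong to one identifiable family, defined by a H\"older inequality for covariances between the past and the future. The family contains the covariances that are analytic away from the diagonal, and those of finite off-diagonal rank with locally independent factors. For almost every finite set of parameter curves drawn from integrated Wiener laws, it also contains every covariance that is an analytic function of these curves away from the diagonal. This covers Mat\'ern models with time-varying range and smoothness. Given a known mean, sub-Gaussian tails and a known order of H\"older continuity, a single estimator converges at a polynomial rate at each member of the family, from two noisy measurements per subject. The H\"older inequality gives identifiability exactly when its exponent exceeds one half. For exponents between one half and one, we find the exact minimax rate when Gaussian snippets are completely observed in suitably overlapping cohorts.
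\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component analysis, regression and prediction for functional data all start from the covariance function $\gamma_0$ of a process $X$ on $\T=[0,1]$. Its estimation is well understood when every pair of times can be seen in one subject \citep{Yao2005,Zhang2016}. Many longitudinal studies, however, follow each subject for a time of at most $\delta<1$. The resulting functional snippets carry direct information only on the band $\T_\delta=\{(s,t)\in\T^2:|s-t|\le\delta\}$, and the remaining values must be deduced from an assumption.

Several assumptions have been proposed, each with its own estimator. \citet{Delaigle2016} use Markov chains. \citet{Descary2019} assume finite rank and analytic eigenfunctions, and \citet{Zhang2022} assume approximately low rank. \citet{Delaigle2021} require parts of the process to be linearly predictable from other parts. \citet{Lin2022} take the correlation function to be parametric. \citet{Waghmare2022} estimate a canonical completion, which equals $\gamma_0$ when $X$ is Markov with respect to the observed domain. More recent work on Markov constraints and on regularized completion includes \citet{Naepels2026} and \citet{Bortolotti2026}.

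\citet{LWZ2021} sought a theory that covers such assumptions together. They call a family of covariance functions \emph{$\T_\delta$-identifiable} if distinct members differ somewhere on $\T_\delta$. Their examples include the Sobolev sandwich families, whose members are rough near the diagonal and analytic away from it. Two difficulties remain. First, the analyst must still name the family. A union of identifiable families need not be identifiable, so two models that fit the band perfectly might disagree outside it. Second, identifiability and compactness do not imply a polynomial rate. Proposition~\ref{prop:norate} below shows that the rate asserted in that paper cannot hold in the stated generality.

We address both difficulties through one condition on the process. Informally, if a linear summary of the future is nearly uncorrelated with $X$ throughout a window, then it is also nearly uncorrelated with $X$ shortly before that window; and the same holds with time reversed. The condition is an inequality with an exponent $\alpha\le1$ and a reach $h$. It involves no basis, rank or derivative. It leads to an estimator that widens the band step by step. In each step, $X(s)$ is regressed on nearby later values, with more distant values serving as instruments.

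The method has several antecedents. In finite rank, one step is the skeleton formula for a missing block \citep{Goreinov1997,Cai2016}, which is also familiar from state-space realization \citep{Ho1966}. The pairing of a primal and a dual inverse problem comes from instrumental variable and proxy methods \citep{Severini2012,Miao2018,Bennett2023}. That work assumes that exact solutions exist. Our condition only gives approximate solutions with diverging norms, and their errors accumulate over the steps. Power laws are classical in analytic extrapolation, where the domain of analyticity is known and determines the weights \citep{Demanet2019}. Here the weights are learned from the band.

The paper makes three contributions. First, we show that the inequality defines an identifiable family if and only if $\alpha>1/2$, and we construct one estimator that has a polynomial rate at every H\"older continuous member (Theorems~\ref{thm:id} and~\ref{thm:rate}, Corollary~\ref{cor:sparse}). Second, we show that the family is large (Theorem~\ref{thm:members}). Besides the analytic and sandwich covariances, it contains models that depend analytically on any finite number of unknown, finitely smooth parameter curves, for almost all such curves. The estimator knows neither the model nor the number of curves. This rests on a theorem about holomorphic functions on the graphs of integrated Brownian motions. Third, for $1/2<\alpha<1$ we determine the cost of extrapolation. An error $\eps$ on the band becomes an error of order $\eps^\omega$ on the square, where
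\begin{equation}\label{eq:omega}
\omega=\alpha\Big(2-\frac1\alpha\Big)^{k},\qquad k=\Big\lceil\frac{1-\delta}{h}\Big\rceil ,
\end{equation}
and this exponent is best possible. The minimax rate is exactly $n^{-\omega/2}$ for completely observed Gaussian snippets in suitable cohorts (Corollary~\ref{cor:minimax}). For sparse data, our upper and lower exponents meet only in the limit of high smoothness. We report no numerical studies.

\section{Methodology}\label{sec:meth}

Let $X_1,\dots,X_n$ be independent copies of $X$. In the sparse setting we observe
\[
Y_{ij}=X_i(T_{ij})+e_{ij},\qquad j=1,\dots,m_i,
\]
where $|T_{ij}-T_{ij'}|\le\delta$ and the errors $e_{ij}$ are independent and centered. The curves, times and errors are mutually independent. As in the covariance theory of \citet{LWZ2021}, the mean is known, and we set it to zero. All covariance functions are continuous. We write $\|f\|_S$ for the supremum of $|f|$ on $S$.

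\subsection{A Common Family}

Fix a gap $g>0$ and a window length $\ell>0$ with $g+2\ell<\delta$. Fix also $h_0\in(0,\ell)$ with $g+2\ell+2h_0\le\delta$. This is possible for every $\delta>0$. For a finitely supported signed measure $v$ with total variation $\|v\|_1$, let
\[
\gamma v(x)=\sum_y\gamma(x,y)v_y=\mathrm{Cov}\Big\{X(x),\sum_yv_yX(y)\Big\}.
\]

\begin{definition}\label{def:P}
Let $0<\alpha\le1$, $0<h\le h_0$ and $L\ge1$. A covariance function $\gamma$ with $\|\gamma\|_\infty\le L$ belongs to $\cP(\alpha,h,L)$ if both $\gamma$ and its time reversal $\gamma(1-s,1-t)$ satisfy
\begin{equation}\label{eq:prop}
|\gamma v(s)|\le L\,\|\gamma v\|_{[a,a+\ell]}^{\alpha}
\end{equation}
whenever $0\le s\le a\le s+h$, $\|v\|_1\le1$ and $v$ is supported in $[a+\ell+g,1]$.
\end{definition}

These classes grow when $\alpha$ or $h$ decreases and when $L$ increases. Let $\cP$ be their union over $\alpha>1/2$ and all $h$ and $L$. Membership in $\cP$ depends only on lags of at least $g$, so any short-range component is allowed. It is preserved when $\gamma$ is multiplied by $\varsigma(s)\varsigma(t)$ with $\varsigma$ positive and continuous, since $\varsigma$ can be absorbed into $v$ and $L$. Let $\cQ$ be the set of covariance functions that agree on $\T_\delta$ with no other covariance function. Our family is $\cP\cup\cQ$.

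\begin{example}[Finite off-diagonal rank]\label{ex:rank}
Suppose that $\gamma(s,t)=\mathbf f_1(s)^\top\mathbf f_2(t)$ for $t-s\ge g$, where $\mathbf f_1$ and $\mathbf f_2$ are continuous and each has linearly independent components on every interval of length $\ell$. On $[0,a+\ell]$ we have $\gamma v=\mathbf f_1^\top\mathbf z$ for a vector $\mathbf z$. By compactness, $|\mathbf z|\le C\|\mathbf f_1^\top\mathbf z\|_{[a,a+\ell]}$ uniformly in $a$. The reversed kernel is treated in the same way, so $\gamma\in\cP(1,h_0,L)$ for some $L$. Examples are finite-rank covariances with locally independent eigenfunctions, Brownian motion, and an Ornstein--Uhlenbeck process plus independent random intercept and slope.
\end{example}

\begin{example}[Analytic, sandwich and semiparametric models]\label{ex:sandwich}
Theorem~\ref{thm:members} shows that $\gamma\in\cP$ if $\gamma$ extends analytically to a neighborhood of $\{(s,t)\in\T^2:t-s\ge g\}$. This includes the analytic covariances. It includes the sandwich covariances of \citet{LWZ2021} that are analytic up to the edges of the square, once $g$ exceeds the width of their rough part. It also includes a Mat\'ern correlation combined with any positive continuous variance function.
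\end{example}

\begin{example}[Nonparametric parameter curves]\label{ex:curves}
The nonstationary Mat\'ern covariance of \citet{Paciorek2006} and \citet{Stein2005} has a range and a smoothness that vary with time. Off the diagonal it is an analytic function of $s$, $t$ and the parameter values at $s$ and $t$. It need not be analytic in $(s,t)$, and it is neither Markov nor of finite rank in general. Theorem~\ref{thm:members} places it in $\cP$ for almost all log-range and log-smoothness curves. The same theorem covers finite sums and products of such models, with further finite-rank terms added.
\end{example}

\begin{example}[Linear predictability]\label{ex:lp}
Let $I_0,I_1,\dots$ be a finite partition of $\T$ into intervals. Suppose that each $j\ge1$ has some $j^*<j$ with $(I_j\cup I_{j^*})^2\subset\T_\delta$. Suppose also that every $X(t)$ with $t\in I_j$ is a mean-square limit of sums $\sum_{y\in I_{j^*}}v_yX(y)$, with $\|v\|_1$ uniformly bounded. This form of the condition of \citet{Delaigle2021} implies $\gamma\in\cQ$; see the proof of Theorem~\ref{thm:rate}.
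\end{example}

\subsection{Covariance Function}\label{subsec:est}

Let $\check\gamma$ be a pilot estimate on $\T_\delta$, and let $\eps\in(0,1)$ be a bound for its error. Take a grid $G=\{0,1/p,\dots,1\}$ with $p\ge1/\ell$. Let $\phi_x$, $x\in G$, be the piecewise linear hat functions on $G$, and put $\gamma_{\bC}=\sum_{x,y}C_{xy}\phi_x\otimes\phi_y$.

\emph{Step 1: widening the band.} Given $(\alpha,h,L)$ with $\alpha>1/2$, define $k$ and $\omega$ by \eqref{eq:omega}, and set
\[
q=2-1/\alpha,\qquad \lambda_j=\eps^{q^{j-1}},\qquad M_j=L\lambda_j^{\alpha-1},\qquad \cE=(11L^2)^k\eps^\omega .
\]
We fill in a symmetric matrix $\tilde\bC$ on $G\times G$, starting from the values of $\check\gamma$ at lags up to $\delta$. For $j=1,\dots,k$ in turn, consider the grid pairs with $\delta+(j-1)h<t-s\le\delta+jh$. Put
\[
I=G\cap[s+h,s+h+\ell],\qquad J=G\cap[t-h-\ell,t-h].
\]
The blocks $\tilde\bC_{sJ}$, $\tilde\bC_{IJ}$ and $\tilde\bC_{It}$ have already been filled in. Solve the linear program
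\begin{equation}\label{eq:lp}
\hat u\in\mathop{\arg\min}_{\|u\|_1\le M_j}\|\tilde\bC_{sJ}-u^\top\tilde\bC_{IJ}\|_\infty,
\qquad\text{and set}\qquad \tilde C_{st}=\hat u^\top\tilde\bC_{It}.
\end{equation}
Thus $\hat u$ makes the residual $X(s)-\sum_{x\in I}\hat u_xX(x)$ nearly uncorrelated with the instruments $X(y)$, $y\in J$.

\emph{Step 2: selection and positivity.} Fix $\alpha_0\in(1/2,1)$. Let $N=\lceil\log(1/\eps)\rceil$ and $h(\alpha)=h_0\min\{1,(2\alpha-1)/(2\alpha_0-1)\}$. Run Step 1 on the following list of triples, in this order:
\begin{equation}\label{eq:list}
(1,h_0,j),\quad j=1,\dots,N;\qquad \Big(1-\frac{j}{2N},\,h\Big(1-\frac{j}{2N}\Big),\,N\Big),\quad j=1,\dots,N-1 .
\end{equation}
The corresponding classes increase along the list. Denote the outputs by $\tilde\bC_i$ and their bounds by $\cE_i$. Find the smallest $i$ for which some positive semidefinite $\bC$ satisfies
\begin{equation}\label{eq:select}
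\|\gamma_\bC-\check\gamma\|_{\T_\delta}\le2\eps,\qquad \|\bC-\tilde\bC_{i'}\|_{G\times G}\le\cE_{i'}\quad\text{for all }i'\ge i .
\end{equation}
We allow $i$ to exceed the length of the list, in which case only the first constraint remains. The estimator is $\hat\gamma=\gamma_\bC$ for such a matrix, and $\hat\gamma=0$ if there is none. Each problem \eqref{eq:select} is convex. The selection rule follows \citet{Lepski1991}.

\section{Theory}\label{sec:theory}

\subsection{Identifiability}

\begin{theorem}\label{thm:id}
Let $0<h\le h_0$ and $L\ge1$.
\begin{enumerate}
\item If $\alpha>1/2$, $\gamma_1,\gamma_2\in\cP(\alpha,h,L)$ and $\|\gamma_1-\gamma_2\|_{\T_\delta}\le\eps<1$, then
\[
\|\gamma_1-\gamma_2\|_\infty\le2(11L^2)^k\eps^\omega .
\]
The family $\cP\cup\cQ$ is $\T_\delta$-identifiable.
\item For $1/2<\alpha<1$, no bound of this form holds with an exponent larger than $\omega$.
\item The class $\cP(1/2,h,L)$ is not $\T_\delta$-identifiable.
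\end{enumerate}
\end{theorem}

Part (iii) shows that qualitative unique continuation of the functions $\gamma v$ is not enough. The amount of continuation matters. Our next result shows that the models in use have enough of it.

Let $\vartheta:\T\to\mathbb R^D$ be continuous. We call a covariance function \emph{analytic in $\vartheta$} if
\[
\gamma(s,t)=F\{\vartheta(s),\vartheta(t)\}\qquad\text{for }t-s\ge g,
\]
where $F$ is real analytic on a neighborhood of $\{(\vartheta(s),\vartheta(t)):t-s\ge g\}$. For a given $\vartheta$, such covariances are closed under sums and products.

\begin{theorem}\label{thm:members}
Consider the following property of $\vartheta$: for every $\alpha<1$, every covariance function that is analytic in $\vartheta$ belongs to $\cP(\alpha,h,L)$ for some $h$ and $L$.
\begin{enumerate}
\item The property holds if $D=1$ and $\vartheta$ is not constant on any interval.
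\item Let $r_1,\dots,r_d$ be nonnegative integers and $\vartheta(t)=(t,\theta_1(t),\dots,\theta_d(t))$. Suppose that $\theta_i\in C^{r_i}$ and that $B_i=\theta_i^{(r_i)}-\theta_i^{(r_i)}(0)$, $i=1,\dots,d$, are independent standard Brownian motions. Then the property holds almost surely.
\end{enumerate}
\end{theorem}

The null set in (ii) does not depend on $F$. The curves are fixed parameters of $\gamma_0$, and their law, the usual smoothing spline prior, only gives meaning to ``almost all''. By the Cameron--Martin theorem, the conclusion also holds for any fixed smooth curves plus an arbitrarily small nonzero multiple of $(\theta_1,\dots,\theta_d)$. Some exceptional set is unavoidable, because distinct smooth covariances of rank three can agree on a band \citep{Descary2019}.

Theorems~\ref{thm:id} and~\ref{thm:members} imply that the models of Examples~\ref{ex:rank}--\ref{ex:lp} never contradict one another. If two of them agree on the band, they agree everywhere, even when they use different functions $F$ and different numbers of curves.

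\begin{remark}
To prove (ii) we show that a bounded holomorphic function of $d+1$ variables that is small on an arc of $\vartheta$ is small on a full complex neighborhood of either endpoint, with an exponent close to one. This fails for analytic curves. Graphs of quasianalytic functions are even pluripolar \citep{Coman2005}, while a smooth curve that is not pluripolar was constructed by \citet{Diederich1982}. Our proof repeatedly halves a doubling index, an idea used for elliptic equations by \citet{Logunov2018}.
\end{remark}

\subsection{Convergence Rates}

Let $\mathscr H(\beta,L')$ be the set of covariance functions whose restriction to $\{s\le t\}$ has H\"older norm of order $\beta>0$ at most $L'$. We use the following conditions.

\begin{description}[labelwidth=1.2cm,leftmargin=1.4cm,align=left]
\item[A.1] Each subject has $m_i\ge2$ measurements, with $m_i$ nonrandom. The window centers are independent and identically distributed on $[\delta/2,1-\delta/2]$. Given its center, the times of a subject are independent and identically distributed on the window of length $\delta$. Both densities are bounded above and away from zero. The variables $X(t)$ and $e_{ij}$ are uniformly sub-Gaussian.
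\item[A.2] The process is Gaussian. There are finitely many intervals, of length at most $\bar\delta$, whose squares cover $\T_\delta$. Each subject is observed completely and without noise on one of them, and each interval receives a fixed positive fraction of the subjects.
\item[B.1] We have $\eps=\eps_n\to0$ and $\prob(\|\check\gamma-\gamma_0\|_{\T_\delta}\le\eps_n)\to1$. Moreover, $\gamma_0$ changes by at most $\eps_n$ when each argument moves by at most $1/p$.
\end{description}

Conditions A.1 and A.2 describe two alternative designs. The first is the design of \citet{LWZ2021} with a tail condition added. Both provide standard pilot estimates.

\begin{proposition}\label{prop:pilot}
The following hold uniformly over $\gamma_0\in\mathscr H(\beta,L')$. Under A.1, piecewise polynomial least squares gives $\|\check\gamma-\gamma_0\|_{\T_\delta}\le C(\log n/n)^{\beta/(2\beta+3)}$ with probability tending to one. Under A.2, sample covariances give $\|\check\gamma-\gamma_0\|_{\T_\delta}=O_P(n^{-1/2})$.
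\end{proposition}

\begin{theorem}\label{thm:rate}
Under B.1, the estimator of Section~\ref{subsec:est} has all of the following properties.
\begin{enumerate}
\item For every $\gamma_0\in\cP$ there is $c>0$ such that $\|\hat\gamma-\gamma_0\|_\infty=O_P(\eps_n^c)$.
\item If $\gamma_0\in\cP(1,h,L)$ for some $h$ and $L$, then $\|\hat\gamma-\gamma_0\|_\infty=O_P(\eps_n)$.
\item If $\gamma_0\in\cP(\alpha,h_0,L)$ with $\alpha>\alpha_0$, then $\|\hat\gamma-\gamma_0\|_\infty=O_P\{\eps_n^\omega\log^{2k}(1/\eps_n)\}$, where $k$ and $\omega$ correspond to $(\alpha,h_0)$.
\item If $\gamma_0\in\cQ$, then $\|\hat\gamma-\gamma_0\|_\infty=o_P(1)$. In Example~\ref{ex:lp} the error is $O_P(\eps_n^{1/2})$.
\end{enumerate}
If the list \eqref{eq:list} is replaced by one triple with $\alpha>1/2$ and $\gamma_0\in\cP(\alpha,h,L)$, then $\|\hat\gamma-\gamma_0\|_\infty\le3\cE$ whenever $\|\check\gamma-\gamma_0\|_{\T_\delta}\le\eps$.
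\end{theorem}

Combining Theorem~\ref{thm:rate} with Proposition~\ref{prop:pilot} and Theorem~\ref{thm:members} gives our main conclusion for sparse data.

\begin{corollary}\label{cor:sparse}
Assume A.1. There is one estimator, depending only on $\delta$, $g$, $\ell$, $\beta$, $L'$ and the constants in A.1, with the following property. For every $\gamma_0\in\mathscr H(\beta,L')$ that belongs to $\cP$ or to Example~\ref{ex:lp}, there is $c>0$ such that
\[
\|\hat\gamma-\gamma_0\|_\infty=O_P(n^{-c}).
\]
In particular, this holds for the members of $\mathscr H(\beta,L')$ in Examples~\ref{ex:rank}--\ref{ex:lp}. In Example~\ref{ex:rank}, the pilot rate $(\log n/n)^{\beta/(2\beta+3)}$ holds on the whole square.
\end{corollary}

The exponent $c$ depends on $\gamma_0$ and can be very small when snippets are short. An estimator tailored to a correctly specified subfamily may be faster.

\subsection{Lower Bounds}

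\begin{theorem}\label{thm:lower}
Let $1/2<\alpha<1$, $0<h\le h_0$, $L\ge1$, $\beta,L'>0$ and $\delta\le\bar\delta<1-(k-1)h$. Suppose that each $X_i$ is Gaussian and is observed within an interval of length at most $\bar\delta$. The observation may be complete or discrete, and noisy or exact, with design and noise independent of $X_i$ and of fixed law. There is $c>0$ such that, for all $n$,
\[
\inf_{\tilde\gamma}\ \sup_{\gamma_0\in\cP(\alpha,h,L)\cap\mathscr H(\beta,L')}\prob\big(\|\tilde\gamma-\gamma_0\|_{L^2}\ge cn^{-\omega/2}\big)\ge\frac14,
\]
where the infimum is over all estimators.
\end{theorem}

The definition of $k$ gives $\delta<1-(k-1)h$, so the condition on $\bar\delta$ holds whenever $\bar\delta$ is close enough to $\delta$. The last assertion of Theorem~\ref{thm:rate} and Proposition~\ref{prop:pilot} supply the upper bounds in the next result.

\begin{corollary}\label{cor:minimax}
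Consider the Gaussian class of Theorem~\ref{thm:lower}, with error measured in probability, in either the $L^2$ or the supremum norm.
\begin{enumerate}
\item Under A.2 with $\bar\delta<1-(k-1)h$, the minimax rate is $n^{-\omega/2}$.
\item Under A.1, the minimax rate lies between $n^{-\omega/2}$ and $(\log n/n)^{\omega\beta/(2\beta+3)}$.
\end{enumerate}
\end{corollary}

The exponents in (ii) agree as $\beta\to\infty$. We do not know the exact exponent for fixed $\beta$. Finally, a quantitative condition such as \eqref{eq:prop} cannot be replaced by compactness.

\begin{proposition}\label{prop:norate}
There is a $\T_\delta$-identifiable family of periodic $C^\infty$ covariance functions that is compact in the supremum norm, is closed under Fourier truncation, and has the following property. For every estimator based on Gaussian snippets under A.1, there is a fixed member at which the $L^2$ error is not $O_P(n^{-c})$ for any $c>0$.
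\end{proposition}

\begin{remark}
This family satisfies the assumptions of Theorem 2 and Corollary 2 in the arXiv version of \citet{LWZ2021}, so those results need an additional hypothesis. The constant in their Claim 4 comes from a compactness argument at a fixed dimension and radius, and it need not be uniform in either.
\end{remark}

\section*{Appendix A: Identifiability and Upper Bounds}

\paragraph{Notation.} The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$ or $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:id}(i)]
Run Step 1 with $\check\gamma=\gamma_1$. For large $p$, Claim~\ref{cl:step} shows that the output is within $\cE$ of both $\gamma_1$ and $\gamma_2$ on the grid. Letting $p\to\infty$ gives the inequality. Any two members of $\cP$ lie in a common class $\cP(\alpha,h,L)$ with $\alpha>1/2$, so letting $\eps\to0$ shows that they are equal if they agree on $\T_\delta$. If one of two covariances lies in $\cQ$, the same conclusion holds by definition.
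\end{proof}

\begin{claim}\label{cl:step}
Let $\gamma\in\cP(\alpha,h,L)$ with $\alpha>1/2$. Suppose that $\|\check\gamma-\gamma\|_{\T_\delta}\le\eps$, and that $\gamma$ changes by at most $\eps$ when each argument moves by at most $1/p$. Then $\|\tilde\bC-\gamma\|_{G\times G}\le\cE$.
\end{claim}

\begin{proof}
For $j\ge1$ let $E_j$ be the largest error at lags up to $\delta+jh$, and put $E_0=E_{-1}=\eps$. Consider a pair $(s,t)$ treated in step $j$. Write $\lambda=\lambda_j\in[\eps,1]$, $M=M_j\ge1$ and $\eta=2L\lambda^\alpha$. Let $\bA$, $\bB$ and $\bc$ be the restrictions of $\gamma$ to $\{s\}\times J$, $I\times J$ and $I\times\{t\}$. The estimates of $\bA$ and $\bc$ have errors at most $E_{j-1}$, and that of $\bB$ has error at most $E_{j-2}$.

Since $t-s>\delta\ge g+2\ell+2h$, inequality \eqref{eq:prop} applies with $a=s+h$ to every $v$ on $J$ with $\|v\|_1\le1$. Each point of $[a,a+\ell]$ is within $1/p$ of $I$. Using $x^\alpha\le\lambda^{\alpha-1}x+\lambda^\alpha$ and $\eps\le\lambda$, we obtain
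\[
|\bA v|\le M(\|\bB v\|_\infty+\eps)+L\lambda^\alpha\le M\|\bB v\|_\infty+\eta .
\]
The minimax theorem for bilinear functions then gives
\[
\min_{\|u\|_1\le M}\|\bA-u^\top\bB\|_\infty=\max_{\|v\|_1\le1}\big(\bA v-M\|\bB v\|_\infty\big)\le\eta .
\]
Comparing $\hat u$ with this minimizer yields
\[
\|\bA-\hat u^\top\bB\|_\infty\le\eta+2E_{j-1}+2ME_{j-2}.
\]
Apply the same duality to the reversed inequality, with measures supported on $I\cup\{s\}$. It gives a vector $v^*$ on $J$ with
\[
\|v^*\|_1\le M,\qquad |\gamma(s,t)-\bA v^*|\le\eta,\qquad \|\bc-\bB v^*\|_\infty\le\eta .
\]
Now
\[
\gamma(s,t)-\tilde C_{st}=\{\gamma(s,t)-\bA v^*\}+(\bA-\hat u^\top\bB)v^*+\hat u^\top(\bB v^*-\bc)+\hat u^\top(\bc-\tilde\bC_{It}),
\]
and therefore
\begin{equation}\label{eq:rec}
E_j\le3M\eta+3ME_{j-1}+2M^2E_{j-2}.
\end{equation}

We prove by induction that $E_j\le(11L^2)^j\eps^{\alpha q^j}$ for $j\ge0$. Note that $q\le\alpha$, because $(1-\alpha)^2\ge0$. The induction hypothesis therefore gives $E_{j-1}\le(11L^2)^{j-1}\lambda^\alpha$ and $E_{j-2}\le(11L^2)^{j-1}\lambda$; for $j\le2$ the second bound is just $\eps\le\lambda$. By \eqref{eq:rec},
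\[
E_j\le(6+3+2)L^2(11L^2)^{j-1}\lambda^{2\alpha-1}.
\]
Since $2\alpha-1=\alpha q$, this is the required bound. Take $j=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Work on the event $\|\check\gamma-\gamma_0\|_{\T_\delta}\le\eps$. The matrix $\bC_0=\gamma_0|_{G\times G}$ is positive semidefinite and $\|\gamma_{\bC_0}-\gamma_0\|_\infty\le\eps$, so it satisfies the first constraint in \eqref{eq:select}. Suppose that $\gamma_0$ is in the $i$th class of the list. It is then in all later classes, and Claim~\ref{cl:step} shows that $\bC_0$ satisfies \eqref{eq:select} at $i$. The selected index is thus at most $i$, and
\begin{equation}\label{eq:oracle}
\|\hat\gamma-\gamma_0\|_\infty\le2\cE_i+\eps\le3\cE_i .
\end{equation}
This proves the last assertion of the theorem.

For (i), let $\gamma_0\in\cP(\alpha,h,L)$ and choose $\alpha'\in(1/2,\alpha]$ with $h(\alpha')\le h$. For large $n$, the list has an entry $(\alpha'',h(\alpha''),N)$ with $\alpha'-1/(2N)<\alpha''\le\alpha'$, and its class contains $\gamma_0$. Its number of steps stays bounded and its exponent stays away from zero, so \eqref{eq:oracle} gives (i). For (iii), take $\alpha'=\alpha$. Then $h(\alpha'')=h_0$ for large $n$, and the exponent differs from $\omega$ by $O(1/N)$. This changes $\eps^\omega$ by a bounded factor. For (ii), apply \eqref{eq:prop} successively at $a,a-h,\dots$ to obtain $\cP(1,h,L)\subset\cP(1,h_0,L^{\lceil h_0/h\rceil})$. Hence a fixed entry in the first part of the list applies.

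For (iv), the first constraint gives $\|\hat\gamma-\gamma_0\|_{\T_\delta}\le3\eps$. Every covariance function satisfies
\[
|\gamma(s,t)-\gamma(s',t)|^2\le\gamma(t,t)\{\gamma(s,s)-2\gamma(s,s')+\gamma(s',s')\}.
\]
A sequence of covariances that converges to $\gamma_0$ uniformly on $\T_\delta$ is therefore bounded and equicontinuous on $\T^2$. If $\gamma_0\in\cQ$, all its uniform limit points equal $\gamma_0$. This proves consistency.

In Example~\ref{ex:lp}, let $\gamma$ be any covariance within $\eps$ of $\gamma_0$ on $\T_\delta$. Choose predictors whose residual variances under $\gamma_0$ are at most $\eps$. These variances involve only values on $\T_\delta$, so they are at most $C\eps$ under $\gamma$. Substituting the predictors into one another gives, for each $t$, weights $w_t$ on $I_0$ with $\|w_t\|_1\le C$ whose residual variance is at most $C\eps$ under both covariances. Thus $\gamma(s,t)$ and $\gamma_0(s,t)$ are within $C\eps^{1/2}$ of $w_s^\top\gamma w_t$ and $w_s^\top\gamma_0w_t$, respectively. The last two numbers differ by at most $C\eps$. Hence $\|\gamma-\gamma_0\|_\infty\le C\eps^{1/2}$, which also shows that $\gamma_0\in\cQ$.
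\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Under A.1, use the first two times of each subject, ordered as $s\le t$, and the response $Y_{i1}Y_{i2}$. Given the times, the response is subexponential with mean $\gamma_0(s,t)$. On the trapezoid $\T_\delta\cap\{s\le t\}$, the density of $(s,t)$ is comparable to the concave function
\[
\varphi(s,t)=\min\{s,\,1-t,\,\delta-(t-s),\,1-\delta\}.
\]
Split the trapezoid into two triangles, and each of these into $b^{-2}$ congruent triangles similar to it. Every cell $S$ has probability $\pi_S\ge cb^3$. By concavity, $\varphi\ge\|\varphi\|_S/6$ on the concentric triangle of half the size. In affine coordinates on $S$, the conditional Gram matrix of the monomials of degree less than $\beta$ therefore has eigenvalues between two positive constants.

Fit these monomials by least squares on each cell, with $b\asymp(\log n/n)^{1/(2\beta+3)}$. Divide the empirical Gram matrices and the noise sums by $n\pi_S$. By Bernstein's inequality and a union bound, all of them are within $C\{\log n/(nb^3)\}^{1/2}$ of their means, with probability tending to one. The Taylor remainder is $O(b^\beta)$. The uniform error is thus at most $Cb^\beta+C\{\log n/(nb^3)\}^{1/2}$.

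Under A.2, on the square of each cohort, $n^{1/2}(\check\gamma-\gamma_0)$ is a Gaussian chaos of order two. It has bounded variance, and its increments are H\"older continuous of order $\min(\beta,1)/2$ in $L^2(\prob)$. All moments of such a chaos are comparable, so Kolmogorov's continuity theorem bounds its expected supremum.
\end{proof}

\section*{Appendix B: Covariances Analytic in a Curve}

\paragraph{Notation.} We use the maximum norm on $\mathbb C^D$ and write $\ball(P,R)$ for its closed balls. Call $\vartheta$ \emph{regular} if the following holds. Let $O\subset\T$ be a nonempty open interval, $a_0$ one of its endpoints, $U\subset\mathbb C^D$ an open neighborhood of $\vartheta(a_0)$, and $0<\alpha<1$. Then there are a compact interval $J\subset O$ and a neighborhood $V$ of $\vartheta(a_0)$ in $\mathbb C^D$, with $V\cup\vartheta(J)\subset U$, such that
\begin{equation}\label{eq:regular}
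\|\Phi\|_V\le\|\Phi\|_{\vartheta(J)}^\alpha\qquad\text{for every holomorphic $\Phi$ on $U$ with }\|\Phi\|_U\le1 .
\end{equation}

We use two classical facts \citep[see][for the one-variable theory]{Ransford1995}. The first is the two-constants theorem. If a subharmonic function is at most $0$ on a disc and at most $-e$ on a segment inside it, then it is at most $-e\,\mathfrak h$, where $\mathfrak h>0$ is the harmonic measure of the segment. Comparison with the Green function of the segment shows that $1-\mathfrak h(z)$ is at most a constant times the square root of the distance from $z$ to the segment. The second is Hadamard's theorem: the logarithm of the maximum modulus on a polydisc is convex in the logarithms of the radii.

\begin{proof}[Proof of Theorem~\ref{thm:members}]
We first show that regular curves have the stated property. For some $\rho>0$ and $A\ge1$, the function $F$ extends holomorphically, with $|F|\le A$, to the complex $\rho$-neighborhood of $\{(\vartheta(s),\vartheta(t)):t-s\ge g\}$. Fix $a_0\in[0,1-\ell-g]$. Apply \eqref{eq:regular} with $O=(a_0,a_0+\ell/2)$ and with $U$ the open ball of radius $\rho$ about $\vartheta(a_0)$. If $s\le a$ are both close enough to $a_0$, then $\vartheta(s)\in V$ and $J\subset[a,a+\ell]$. For $v$ as in Definition~\ref{def:P}, the function
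\[
\Phi=A^{-1}\sum_yv_yF\{\cdot,\vartheta(y)\}
\]
is holomorphic and bounded by one on $U$. Moreover, $\gamma v=A\,\Phi\circ\vartheta$ on $J\cup\{s\}$. Hence $|\gamma v(s)|\le A\|\gamma v\|_{[a,a+\ell]}^\alpha$. Compactness in $a_0$ gives a common $h>0$. The reversed inequality follows by taking $O$ to the left of $a_0$.

In case (i), let $U'\subset U$ be a disc centered at $\vartheta(a_0)$, and shrink $O$ so that $\vartheta(O)$ lies in the concentric disc of half the radius. The set $\vartheta(O)$ is a nondegenerate interval whose closure contains $\vartheta(a_0)$. For every small $r$, we can therefore choose $J$ so that $\vartheta(J)$ contains a segment of a fixed length within distance $r$ of $\vartheta(a_0)$. Its harmonic measure in $U'$ is at least $1-Cr^{1/2}$ on $V=\ball(\vartheta(a_0),r)$. The two-constants theorem gives \eqref{eq:regular}. In case (ii), regularity is Claim~\ref{cl:regular} below.
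\end{proof}

\paragraph{Boxes.} For the rest of this appendix, $\vartheta$ is as in Theorem~\ref{thm:members}(ii), $D=d+1$ and $\nu_i=r_i+1/2$. Let $p_{t,i}$ be the Taylor polynomial of degree $r_i$ of $\theta_i$ at $t$. Define
\begin{align*}
Q(t,\rho)&=\{(z,w)\in\mathbb C\times\mathbb C^d:|z-t|\le\rho,\ |w_i-p_{t,i}(z)|\le\rho^{\nu_i}\text{ for all }i\},\\
\Lambda_{t,\rho}(z,w)&=\big(t+\rho z,\ \{p_{t,i}(t+\rho z)+\rho^{\nu_i}w_i\}_{i\le d}\big).
\end{align*}
The map $\Lambda_{t,\rho}$ is a polynomial automorphism of $\mathbb C^D$ that sends $\ball(0,1)$ onto $Q(t,\rho)$. For a holomorphic function $\Phi$, put
\[
\sM(t,\rho)=\log\|\Phi\|_{Q(t,\rho)},\qquad \sN(t,\rho)=\sM(t,16\rho)-\sM(t,\rho).
\]
By Hadamard's theorem applied to $\Phi\circ\Lambda_{t,1}$, the function $\sM(t,\rho)$ is nondecreasing and convex in $\log\rho$.

To an interval $[t,t+\rho]\subset\T$ we attach the rescaled curve
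\[
W_i(x)=\rho^{-\nu_i}\{\theta_i(t+\rho x)-p_{t,i}(t+\rho x)\},\qquad x\in[0,1].
\]
Its coordinates are independent $r_i$-fold integrated Brownian motions with zero initial values. They depend only on the Brownian increments in the interval. Let $Q^W$ denote the boxes built from $W$ in place of $\theta$. Direct substitution gives
\begin{equation}\label{eq:scale}
\Lambda_{t,\rho}\{Q^W(x,\rho')\}=Q(t+\rho x,\rho\rho').
\end{equation}

\paragraph{Good intervals.} Let $K$ be a large power of two and $\eta=8/K$. Fix a smooth function $\zeta$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. Put $w_i^*(x)=\zeta(Kx)\sin(2\pi K^ix)$. Call a dyadic interval \emph{good} if its rescaled curve satisfies
\[
\|(W_i-w_i^*)^{(r_i)}\|_{[0,1]}\le1/K\qquad\text{for all }i .
\]
The same bound then holds for all lower derivatives. Wiener measure has full support, so each interval is good with the same probability $\pi_K>0$. These events are independent for intervals with disjoint interiors.

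On a good interval, the derivatives of $W_i$ up to order $r_i$ are bounded by $K^{c_1}$, where $c_1$ does not depend on $K$. Also, for every $P=(x_0,y_1,\dots,y_d)\in[0,1]^D$ there is a dyadic interval $I_P\subset[0,1]$ of length $K^{-D}$ with
\begin{equation}\label{eq:dense}
(x,W(x))\in\ball(P,\eta)\qquad\text{for all }x\in I_P .
\end{equation}
To see this, start from a dyadic interval of length $1/K$ in $[1/K,1]$ whose points are within $2/K$ of $x_0$. Given a dyadic subinterval of length $K^{-i}$, the function $w_i^*$ runs through a full period on it. Choose a dyadic subinterval of length $K^{-i-1}$ that contains a solution of $w_i^*=y_i$. There $|w_i^*-y_i|\le2\pi/K$. After $d$ steps we obtain $I_P$, since $2\pi+1<8$.

\begin{claim}\label{cl:halve}
There are constants $K$, $C$ and $\rho_*\in(0,1/2)$, depending only on $r_1,\dots,r_d$, with the following property. Let $[t,t+\rho]$ be good, and let $\Phi$ be holomorphic near $Q(t,16\rho)$ and not identically zero on it. Then there is a dyadic subinterval of length $K^{-D}\rho$ such that, for every $t'$ in it and every $\rho'\le\rho_*\rho$, we have $Q(t',16\rho')\subset Q(t,16\rho)$ and
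\[
\sN(t',\rho')\le\tfrac12\sN(t,\rho),\qquad \sM(t',\rho')\ge\sM(t,\rho)-C\,\sN(t,\rho)\log(\rho/\rho').
\]
\end{claim}

\begin{proof}
The constants in this proof do not depend on $K$. Write $\sN=\sN(t,\rho)$ and $\varphi=\log|\Phi\circ\Lambda_{t,\rho}|-\sM(t,16\rho)$. Since $16^{\nu_i}\ge4$, we have $\varphi\le0$ on $\ball(0,4)$. The maximum of $\varphi$ on $\ball(0,1)$ is $-\sN$.

Let $P$ maximize $\varphi$ on the real cube $[0,1]^D$, with value $-e$. Apply the two-constants theorem to one variable at a time. This gives
\[
\varphi(z_1,\dots,z_D)\le-e\prod_{i=1}^D\mathfrak h(z_i),
\]
where $\mathfrak h$ is the harmonic measure of $[0,1]$ in the disc of radius four. As $\mathfrak h\ge c$ on the unit disc, we get $e\le C\sN$. The square-root bound for $1-\mathfrak h$ then gives $\varphi\le-e+C\sN\eta^{1/2}$ on $\ball(P,3\eta)$.

Take $x\in I_P$ and put $P'=(x,W(x))$. Let $f(R)$ be the maximum of $\varphi$ on $\ball(P',R)$. By \eqref{eq:dense}, $f(\eta)\ge-e$ and $f(2\eta)\le-e+C\sN\eta^{1/2}$. Convexity in $\log R$ yields
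\begin{equation}\label{eq:three}
f(\eta)-f(R)\le C\sN\eta^{1/2}\log(\eta/R)\qquad\text{for }R\le\eta .
\end{equation}
The Taylor polynomials of $W$ at $x$ differ from $W(x)$ by at most $2K^{c_1}|z-x|$ when $|z-x|\le1$. Hence there are exponents $c_2$ and $c_3$ such that $\rho_*=K^{-c_2}$ and $R_*=K^{-c_3}$ satisfy
\[
\ball(P',R_*)\subset Q^W(x,\rho_*)\subset Q^W(x,16\rho_*)\subset\ball(P',\eta)\subset\ball(0,4).
\]
At $R=R_*$, the right side of \eqref{eq:three} is at most $C\sN K^{-1/2}\log K$. Fix $K$ so large that this is at most $\sN/2$. With $t'=t+\rho x$, relation \eqref{eq:scale} now gives the inclusion in the claim, and
\[
\sN(t',\rho_*\rho)\le\sN/2,\qquad \sM(t',\rho_*\rho)\ge\sM(t,16\rho)-e-\sN/2\ge\sM(t,\rho)-C\sN .
\]
For $\rho'\le\rho_*\rho$, convexity gives $\sN(t',\rho')\le\sN/2$ and $\sM(t',\rho_*\rho)-\sM(t',\rho')\le(\sN/2)\log_{16}(\rho_*\rho/\rho')$.
\end{proof}

\begin{claim}\label{cl:regular}
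The curve $\vartheta$ is almost surely regular.
\end{claim}

\begin{proof}
Say that a dyadic interval of length $2^{-j}$ has level $j$. The probability that some interval of level $j$ contains no good interval of level $j+\lceil2\log_2j\rceil$ is at most $2^j(1-\pi_K)^{j^2}$. This is summable, so almost surely there is no such interval for large $j$. By L\'evy's modulus of continuity, almost surely and for large $j$, each $B_i$ oscillates by at most $j2^{-j/2}$ on every interval of length $2^{2-j}$. Fix a path with both properties. The rest of the proof is deterministic.

\emph{From a box to the curve.} Let $J=[t_0,t_0+\rho_0]$ be good and of large level $j_0$, and let $\Phi$ be holomorphic near $Q(t_0,16\rho_0)$ and not identically zero on it. Apply Claim~\ref{cl:halve}, choose a good interval inside the subinterval it provides, and repeat. We obtain nested good intervals $[t_i,t_i+\rho_i]$ with levels $j_i$ satisfying
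\[
2\log_2j_i\le j_{i+1}-j_i\le C\log j_i .
\]
For large $j_0$ this ensures $\rho_{i+1}\le\rho_*\rho_i$ and $j_i\le2^ij_0$. Hence $\sN(t_i,\rho_i)\le2^{-i}\sN(t_0,\rho_0)$, and $\sM$ decreases in step $i$ by at most $C2^{-i}(i+\log j_0)\sN(t_0,\rho_0)$. The boxes $Q(t_i,\rho_i)$ shrink to a point of $\vartheta(J)$. Summing over $i$ and using the continuity of $\Phi$ gives
\begin{equation}\label{eq:tocurve}
\log\|\Phi\|_{\vartheta(J)}\ge\sM(t_0,\rho_0)-C\,\sN(t_0,\rho_0)\log j_0 .
\end{equation}

\emph{From a neighborhood to a box.} Let $O$, $a_0$, $U$ and $\alpha$ be given. Choose $R_1>0$ such that $Q(t,R_1)\subset U$ for all $t$ near $a_0$. For large $j$, the set $O$ contains a closed interval of level $j$ all of whose points are within $2^{2-j}$ of $a_0$. That interval contains a good interval $J=[t_0,t_0+\rho_0]$ of level $j_0=j+\lceil2\log_2j\rceil$. Put $R=j^22^{-j}$ and $V=Q(a_0,R)$. Neither $J$ nor $V$ depends on $\Phi$.

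We have $|t_0-a_0|\le R$, and each $B_i$ oscillates by at most $R^{1/2}$ between these points. By Taylor's formula, the $m$th derivative of $p_{a_0,i}-p_{t_0,i}$ at $a_0$ is at most $R^{\nu_i-m}/(r_i-m)!$ in modulus. Hence
\[
|p_{a_0,i}(z)-p_{t_0,i}(z)|\le\frac{2^{r_i}}{r_i!}R^{\nu_i}\le2R^{\nu_i}\qquad\text{for }|z-a_0|\le R .
\]
Since $3\le9^{\nu_i}$, it follows that $V\subset Q(t_0,9R)$.

Let $\|\Phi\|_U\le1$ and $\mu=-\sM(t_0,9R)\ge0$. If $\mu=\infty$, then \eqref{eq:regular} is trivial. Otherwise, convexity and $\sM(t_0,R_1)\le0$ show that the slope of $\sM(t_0,\rho)$ in $\log\rho$ is at most $\mu/\log\{R_1/(9R)\}\le C\mu/j$ for $\rho\le9R$. As $16\rho_0\le9R\le18j^4\rho_0$, we get
\[
\sN(t_0,\rho_0)\le C\mu/j,\qquad \sM(t_0,\rho_0)\ge-\mu-C\mu(\log j)/j .
\]
By \eqref{eq:tocurve}, $\log\|\Phi\|_{\vartheta(J)}\ge-\mu\{1+C(\log j)/j\}$, where $C$ depends on neither $\Phi$ nor $j$. For large $j$ the right side is at least $-\mu/\alpha$. Since $\log\|\Phi\|_V\le-\mu$, this proves \eqref{eq:regular}.
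\end{proof}

\section*{Appendix C: Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Theorem~\ref{thm:id}(ii)]
Take the covariances in Claim~\ref{cl:pair}. With $\bar\delta=\delta$, they prove Theorem~\ref{thm:id}(ii). In Theorem~\ref{thm:lower}, the data have the same law under $\gamma_-$ and $\gamma_\circ$. Sampling and adding noise cannot increase the Kullback--Leibler divergence. The divergence between the laws of the data under $\gamma_+$ and $\gamma_-$ is therefore at most $Cn\eps^2$. Take $\eps$ to be a small multiple of $n^{-1/2}$, and apply Pinsker's inequality and the two-point bound \citep[Chapter 2]{Tsybakov2009}.
\end{proof}

\begin{claim}\label{cl:pair}
Let the parameters be as in Theorem~\ref{thm:lower}. For every $\eps\in(0,1)$ there are $\gamma_+,\gamma_-\in\cP(\alpha,h,L)\cap\mathscr H(\beta,L')$ and a covariance $\gamma_\circ$ such that
\[
\gamma_\circ=\gamma_-\text{ on }\T_{\bar\delta},\qquad\|\gamma_+-\gamma_\circ\|_\infty\le C\eps,\qquad\|\gamma_+-\gamma_-\|_{L^2}\ge c\eps^\omega .
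\]
The divergence between the centered Gaussian laws with covariances $\gamma_+$ and $\gamma_\circ$ is at most $C\eps^2$.
\end{claim}

\begin{proof}
\emph{Construction.} Choose $h'$ and a small $w>0$ with
\[
h+w\le h'\le\ell-w,\qquad 2w<h',\qquad\bar\delta+(k-1)h'+4w<1 .
\]
Let $b_1,\dots,b_k,b_*$ be smooth bumps with values in $[0,1]$, each equal to one at its center and supported within $w$ of it. The center of $b_j$ is $w+(k-j)h'$, and that of $b_*$ is $1-w$. The support of $b_*$ is then more than $\bar\delta$ away from the others.

For small $w$, these supports miss some interval modulo $\ell$. We can thus choose smooth $\ell$-periodic functions $\psi$ and $\psi_{jm}$, for $0\le j\le k$ and $m\ge0$, with range $[0,1]$. We take their supports disjoint from one another and from those of the bumps, and we arrange that $\|\psi_{jm}\|_{C^r}\le C_r(m+1)^{2r}$ for every $r$. Put $q=2-1/\alpha$ and
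\[
\sigma_m=2^{-m},\qquad a_j=\eps^{\alpha q^j},\qquad\bar b_j=\sum_{i=j}^ka_ib_i,\qquad\mathcal M_j=\{m\ge0:\sigma_m^\alpha\le a_j^{1/\alpha}\}.
\]
Thus $a_j=a_{j-1}^q$ and $\eps^\alpha=a_0<\dots<a_k=\eps^\omega$. For $\tau=\pm1$ define
\begin{align*}
H_\tau={}&(\tau\bar b_1+a_0\psi)\otimes(b_*+\tau\eps^{1-\alpha}\psi)+\sum_{m\ge0}\psi_{0m}\otimes(\sigma_m^\alpha b_*+\sigma_m\psi_{0m})\\
&+\sum_{j=1}^k\sum_{m\in\mathcal M_j}(\sigma_m^\alpha a_j^{-1}\bar b_j+\sigma_m\psi_{jm})\otimes\psi_{jm}.
\end{align*}
For $m\in\mathcal M_j$ we have $\sigma_m^\alpha/a_j\le\sigma_m^{\alpha-\alpha^2}$. Every derivative of $H_\tau$ is therefore bounded uniformly in $\eps$. Define also
\begin{equation}\label{eq:diff}
H_\circ=H_+-2\eps\,\psi\otimes\psi=H_-+2\,\bar b_1\otimes b_* .
\end{equation}

We need two elementary facts. For $0<\alpha<1$, $|x|\le1$ and $|z_m|\le1$,
\begin{align}
\sigma_m|z_m|\le\eta\ \text{ for all }m\in\mathcal M&\quad\Longrightarrow\quad\sum_{m\in\mathcal M}\sigma_m^\alpha|z_m|\le C\eta^\alpha,\label{eq:F1}\\
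|\sigma_m^\alpha x+\sigma_mz_m|\le\eta\ \text{ for all }m\ge0&\quad\Longrightarrow\quad|x|\le C\eta^{1-\alpha}.\label{eq:F2}
\end{align}
For the first, sum $\min(\sigma_m^\alpha,\eta\sigma_m^{\alpha-1})$ over $m$. For the second, minimize $(\eta+\sigma_m)\sigma_m^{-\alpha}$ over $m$.

\emph{The forward inequality.} Let $\|v\|_1\le1$, and write $v(f)$ for the integral of $f$. Put
\[
Z_j=\sum_{m\in\mathcal M_j}\sigma_m^\alpha v(\psi_{jm}),\qquad T_0=\tau v(b_*)+\eps^{1-\alpha}v(\psi),\qquad T_j=T_{j-1}+Z_j/a_j .
\]
Then
\begin{align*}
H_\tau v={}&\tau a_0T_0\psi+\sum_{j=1}^ka_jT_jb_j+\sum_{m\ge0}\{\sigma_m^\alpha v(b_*)+\sigma_mv(\psi_{0m})\}\psi_{0m}\\
&+\sum_{j=1}^k\sum_{m\in\mathcal M_j}\sigma_mv(\psi_{jm})\psi_{jm}.
\end{align*}
Let $\eta=\|H_\tau v\|_{[a,a+\ell]}\le C$ and $s\in[a-h,a]$. The coefficient of each periodic function is at most $\eta$ in modulus. If $s$ is outside the supports of $b_1,\dots,b_k$, then $|H_\tau v(s)|\le\eta\le C\eta^\alpha$.

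Suppose that $s$ is in the support of $b_j$. Then $a_{j-1}|T_{j-1}|\le\eta$. For $j=1$ this comes from the coefficient of $\psi$, and for $j\ge2$ it holds because the center of $b_{j-1}$ lies in $[a,a+\ell]$. By \eqref{eq:F1}, $|Z_j|\le C\eta^\alpha$. By \eqref{eq:F2} and the bound $|Z_i|\le Ca_i^{1/\alpha}$,
\[
|T_{j-1}|\le C\big(\eta^{1-\alpha}+a_{j-1}^{1/\alpha-1}\big).
\]
If $a_{j-1}\le\eta^\alpha$, then $a_j\le\eta^{2\alpha-1}$ and $|T_{j-1}|\le C\eta^{1-\alpha}$. If $a_{j-1}>\eta^\alpha$, then $a_j|T_{j-1}|\le\eta a_{j-1}^{1-1/\alpha}\le\eta^\alpha$. In both cases,
\[
|H_\tau v(s)|\le a_j|T_{j-1}|+|Z_j|\le C\eta^\alpha .
\]

\emph{The reversed inequality.} Let $\|u\|_1\le1$ and $f(t)=\sum_xu_xH_\tau(x,t)$. With $S_j=u(\bar b_j)$ and $S=\tau S_1+a_0u(\psi)$, we have
\begin{align*}
f={}&\Big\{S+\sum_{m\ge0}\sigma_m^\alpha u(\psi_{0m})\Big\}b_*+\tau\eps^{1-\alpha}S\psi+\sum_{m\ge0}\sigma_mu(\psi_{0m})\psi_{0m}\\
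&+\sum_{j=1}^k\sum_{m\in\mathcal M_j}\{\sigma_m^\alpha S_j/a_j+\sigma_mu(\psi_{jm})\}\psi_{jm}.
\end{align*}
Let $\eta$ be the supremum of $|f|$ on any interval of length $\ell$. It bounds all periodic coefficients. By \eqref{eq:F1}, we obtain $\|f\|_\infty\le C\eta^\alpha$ once we show that $|S|\le C\eta^\alpha$.

If $\eta^\alpha<a_0$, then $|S|\le\eta\eps^{\alpha-1}\le\eta^\alpha$. If $\eta^\alpha\ge a_k$, then $|S|\le a_k\le\eta^\alpha$. Otherwise $a_{j-1}\le\eta^\alpha<a_j$ for some $j$, and $|S|\le|S_j|+a_{j-1}$. Take the largest $\sigma_m\le\min(\eta,a_j^{1/\alpha^2})$. Then $m\in\mathcal M_j$, and
\[
|S_j|\le2a_j\eta\sigma_m^{-\alpha}\le4\max\big(a_j\eta^{1-\alpha},\,\eta a_j^{1-1/\alpha}\big)\le4\eta^\alpha,
\]
because $\eta^\alpha<a_j=a_{j-1}^q\le\eta^{2\alpha-1}$.

\emph{Positivity and divergence.} Let $\chi$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[g,\infty)$. For $\tau\in\{+,-,\circ\}$ put
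\[
\Psi_\tau(s,t)=\chi(t-s)H_\tau(s,t)+\chi(s-t)H_\tau(t,s).
\]
Fix an integer $\kappa>\beta+1$. Let $\Gamma$ be the stationary covariance with spectral density $(1+\xi^2)^{-\kappa}$, multiplied by the autocorrelation of a smooth bump supported in $[0,g]$. It vanishes at lags of at least $g$. Its spectral density is the convolution of $(1+\xi^2)^{-\kappa}$ with a nonnegative Schwartz function, and so is comparable to $(1+\xi^2)^{-\kappa}$. Its reproducing kernel Hilbert space is thus the Sobolev space $H^\kappa(\mathbb R)$, with an equivalent norm.

Let $\Psi$ be a smooth kernel on $\mathbb R^2$. On any finite subset of $\T$, the corresponding matrices satisfy
\begin{equation}\label{eq:hs}
\|\boldsymbol\Gamma^{-1/2}\boldsymbol\Psi\boldsymbol\Gamma^{-1/2}\|_{\mathrm F}\le C\|\Psi\|_{C^{2\kappa}} .
\end{equation}
Indeed, the left side is the smallest norm of an interpolant of $\boldsymbol\Psi$ in the tensor square of that Hilbert space, and $\Psi$ times a fixed cutoff is one interpolant.

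Set $\gamma_\tau=c'(\Gamma+c''\Psi_\tau)$. By \eqref{eq:hs}, for small $c''$ all its matrices lie between $c'\boldsymbol\Gamma/2$ and $3c'\boldsymbol\Gamma/2$, so it is a covariance function. For $t-s\ge g$ it equals $c'c''H_\tau(s,t)$. Hence $\gamma_+$ and $\gamma_-$ satisfy \eqref{eq:prop} and its reversal with constant $C(c'c'')^{1-\alpha}$. For small $c'$ they belong to $\cP(\alpha,h,L)\cap\mathscr H(\beta,L')$. The three displayed assertions of the claim follow from \eqref{eq:diff}, the last by integrating over the support of $b_k\otimes b_*$.

On any finite set, the Gaussian divergence between $\gamma_+$ and $\gamma_\circ$ is at most
\[
C\|\boldsymbol\Gamma^{-1/2}(\boldsymbol\Psi_+-\boldsymbol\Psi_\circ)\boldsymbol\Gamma^{-1/2}\|_{\mathrm F}^2\le C\eps^2 .
\]
The divergence between the laws of the paths is the supremum over finite sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}(iii)]
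Use the functions above with a single bump $b_1$, whose support is more than $\delta$ away from that of $b_*$. Put
\[
H_\tau=\tau b_1\otimes b_*+\sum_{m\ge0}\big\{\psi_{0m}\otimes(\sigma_m^{1/2}b_*+\sigma_m\psi_{0m})+(\sigma_m^{1/2}b_1+\sigma_m\psi_{1m})\otimes\psi_{1m}\big\}.
\]
The only nonperiodic term of $H_\tau v$ is $b_1$, with coefficient $\tau v(b_*)+\sum_m\sigma_m^{1/2}v(\psi_{1m})$. By \eqref{eq:F1} and \eqref{eq:F2} with $\alpha=1/2$, this is at most $C\|H_\tau v\|_{[a,a+\ell]}^{1/2}$ in modulus. The reversed inequality follows by symmetry. The positivity step in Claim~\ref{cl:pair} turns $H_+$ and $H_-$ into distinct members of $\cP(1/2,h,L)$ that agree on $\T_\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norate}]
Take smooth bumps $b_1$ and $b_*$ whose supports lie in $(0,1)$ and are more than $\delta$ apart. For a binary sequence $\xi$, let $x(\xi)=\sum_{j\ge1}\xi_j\exp(-j^2)$ and $y(\xi)=\sum_{j\ge1}\xi_j2^{-j}$. Define the covariance
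\[
\gamma_\xi=1+x(\xi)+b_1\otimes b_1+b_*\otimes b_*+y(\xi)(b_1\otimes b_*+b_*\otimes b_1).
\]
The family consists of all $\gamma_\xi$ and all their Fourier truncations. It is compact because the truncations converge uniformly. Among the $\gamma_\xi$, the band determines $x(\xi)$ and hence $\xi$. Two trigonometric polynomials that agree on the band are equal, and none of them agrees there with any $\gamma_\xi$, whose diagonal is not analytic. The family is therefore identifiable.

A snippet meets at most one of the two supports, so its law depends on $\xi$ only through the variance $1+x(\xi)$ of a random intercept. Changing $\xi_j$ thus gives a divergence of at most $Cn\exp(-2j^2)$, while it moves $\gamma_\xi$ by a constant times $2^{-j}$ in $L^2$. Let $n_j$ be the integer part of a small multiple of $\exp(2j^2)$. By the two-point bound, the probability of an error of at least $c2^{-j}$ at sample size $n_j$ is at least $1/4$ on average over uniformly distributed $\xi$. By the reverse Fatou lemma, the upper limit of these probabilities is at least $1/4$ for some fixed $\xi$. Since $2^{-j}$ decreases more slowly than every negative power of $n_j$, the result follows.
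\end{proof}

\end{document}
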